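\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\HH}{\mathbb H}
\newcommand{\LL}{\mathcal L}

\begin{document}

\title{The Space of Liftings of a Phase Retrieval Frame in $\ell_2(\RR)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A lifting adds a coordinate to each vector of a frame so that the new
frame does phase retrieval. The liftings of a finite real frame form an
empty set or a dense open set, and a condition on partitions decides which.
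We ask what the set of liftings can be in real $\ell_2$, and we show that
\begin{enumerate}
\item a frame which does phase retrieval after every finite erasure is
lifted by a generic choice of coordinates, and can be lifted by infinitely
many dimensions,
\item for each $N$, the spaces of liftings of the frames which do phase
retrieval after any $N$ erasures are, up to homeomorphism, exactly the
Polish spaces,
\item the liftable frames form a complete analytic set, so no Borel
condition imposed on all partitions classifies them.
\end{enumerate}
\end{abstract}

\maketitle

\section{Introduction}

A real frame does phase retrieval exactly when, in each partition of it
into two parts, one part spans. This is the complement property, found in
\cite{BCE} for $\RR^n$ and in \cite{CCD} for $\ell_2$. Botelho-Andrade,
Casazza, Cheng, Haas and Tran \cite[Section 4]{BCCHT} studied when such a
frame can be \emph{lifted} to do phase retrieval in one more dimension.
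They proved that a finite frame can be lifted if and only if it has the
\emph{overcomplete complement property}: in each partition, one part spans
and is not a basis. In $\ell_2$ they gave a sufficient condition. Frames
with no lifting correspond to maximal phase retrievable subspaces, which
were studied in finite dimensions in \cite{HJLS}.

In finite dimensions there is little reason to ask for \emph{all} the
liftings of a frame, because one exists only if a generic choice works.
We ask this question in $\ell_2$. The answer has three parts.
\begin{enumerate}
\item The finite dimensional picture persists for frames which tolerate
all finite erasures (Theorem \ref{robust}).
\item No fixed number of erasures is enough. Under that hypothesis the
liftings can form any Polish space, such as the empty set, one point, a
circle or the irrationals (Theorem \ref{main}). No other spaces occur
(Proposition \ref{polish}).
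\item The overcomplete complement property does not imply liftability, and
no condition of the same form classifies the liftable frames
(Corollaries \ref{nolift} and \ref{analytic}).
\end{enumerate}

All Hilbert spaces are real and separable, and spans are closed. We write
$[m]=\{1,\dots,m\}$ and regard $\RR^m$ as a subspace of $\ell_2$. A family
$\{x_i\}$ is identified with the matrix $T$ whose rows are the $x_i$, so
$(Tf)_i=\langle f,x_i\rangle$. It is a {\bf frame} if $T$ is bounded and
bounded below, and a {\bf Parseval frame} if $T$ is an isometry. We write
$T_S$ and $w_S$ for the rows of $T$ and the entries of $w$ indexed by $S$.
A matrix with $d$ columns and at least $d$ rows is {\bf full spark} if any
$d$ rows are independent. Norms of matrices are operator norms.

\begin{definition}
A family $T$ does {\bf phase retrieval} if $|Tf|=|Tg|$ implies $f=\pm g$.
\end{definition}

Passing to $f+g$ and $f-g$, we see that $T$ fails phase retrieval if and
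only if there are nonzero $f,g$ for which $Tf$ and $Tg$ are
{\bf disjoint}, that is, have disjoint supports.

\begin{definition}
Let $T$ be a frame for $\ell_2$ and $1\le k\le\infty$. A {\bf $k$-lifting}
of $T$ is a frame $[T\,|\,W]$ for $\ell_2\oplus\RR^k$ which does phase
retrieval. Here $W$ has $k$ columns and $\RR^\infty$ means $\ell_2$.
\end{definition}

Let $E=\ran T$ and $w\in\ell_2$. If $[T\,|\,w]$ does phase retrieval, then
$w\notin E$, so $[T\,|\,w]$ is a frame. Whether this happens depends only
on the subspace $E+\RR w$.

\begin{definition}
The {\bf space of liftings} $\LL(T)$ is the set of lines in $\ell_2/E$
generated by the vectors $w$ for which $[T\,|\,w]$ does phase retrieval.
It carries the topology of the projective space of $\ell_2/E$.
\end{definition}

\begin{remark}
The requirement that a lifting be a frame is essential. Without it,
$w_i=i\|x_i\|$ lifts every family doing phase retrieval in $\ell_2$.
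Indeed, if $\{x_i\}_{i\in S}$ spans and $\langle f,x_i\rangle+\lambda w_i=0$
on $S$, then $|\lambda|\le\|f\|/i$ for infinitely many $i$. So $\lambda=0$
and $f=0$. This is a variant of the translation argument in
\cite[Section 6]{BCCHT}.
\end{remark}

\section{Lifting Results Which Survive in Infinite Dimensions}

\subsection{The Space of Liftings}

Phase retrieval is not an open condition in $\ell_2$ \cite{CCD}, so we
break it into countably many open conditions.

\begin{definition}
Let $P$ be a finite rank orthogonal projection on $\HH$ and $k\in\NN$. A
family $T$ in $\HH$ is {\bf $(P,k)$-separating} if $Tf$ and $Tg$ are never
disjoint when $\|f\|,\|g\|\le1$ and $\|Pf\|,\|Pg\|\ge 1/k$.
\end{definition}

This property is preserved when vectors are added to the family, and when
$\HH$ is embedded in a larger Hilbert space.

\begin{lemma}\label{open}
Let $I$ be finite or countable.
\begin{enumerate}
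\item The $(P,k)$-separating families are open in the product space $\HH^I$.
\item Suppose $P_k$ tends strongly to the identity. A family doing phase
retrieval is $(P_k,k)$-separating for all $k$. A family which is
$(P_k,k)$-separating for infinitely many $k$ does phase retrieval.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Suppose $x_i^n\to x_i$ for every $i$, and $f_n,g_n$ show that
$\{x_i^n\}_i$ is not separating. Along a subsequence, $f_n\to f$ and
$g_n\to g$ weakly. Then $Pf_n\to Pf$ in norm and
$\langle f_n,x_i^n\rangle\to\langle f,x_i\rangle$, and likewise for $g$.
So $f,g$ show that $\{x_i\}$ is not separating.

(2) A nonzero vector $f$ satisfies $\|P_kf\|\ge1/k$ for all large $k$.
\end{proof}

From now on $P_k$ is the projection of $\ell_2$ onto $\RR^k$. Recall that a
{\bf Polish space} is a separable, completely metrizable space, and that
$G_\delta$ subsets of Polish spaces are Polish \cite[Theorem 3.11]{K}.

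\begin{proposition}\label{polish}
For every frame $T$, the space $\LL(T)$ is Polish.
\end{proposition}

\begin{proof}
The sets
\[ O_k=\{w\in\ell_2: [T\,|\,w]\text{ is }(P_k\oplus1,k)\text{-separating}\}\]
are open and symmetric, and $[T\,|\,w]$ does phase retrieval exactly when
$w\in\bigcap_kO_k$. Intersect with the unit sphere of $E^\perp$ and
identify $w$ with $-w$. This exhibits $\LL(T)$ as a $G_\delta$ subset of
the projective space.
\end{proof}

We record two reasons why a column can fail to give a lifting.

\begin{lemma}\label{bad}
The family $[T\,|\,w]$ fails phase retrieval in each of these cases:
\begin{enumerate}
\item there are $f,g$ with $w_i\in\{(Tf)_i,(Tg)_i\}$ for all $i$;
\item $w=Th$ outside a set $D$ with $\ker T_D\ne\{0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (1), the images of $(f,-1)$ and $(g,-1)$ are disjoint. In (2), use
$(h,-1)$ and $(f,0)$ with $0\ne f\in\ker T_D$.
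\end{proof}

\subsection{Erasures}

The sufficient condition of \cite{BCCHT} is that the frame be the union of
a phase retrieval frame and a spanning set with a finite linear dependence.
The next theorem needs no linear dependence.

\begin{definition}
A frame $T$ is {\bf robust} if $T_{D^c}$ does phase retrieval for every
finite set $D$.
\end{definition}

\begin{theorem}\label{robust}
Let $T$ be a robust frame for $\ell_2$.
\begin{enumerate}
\item The vectors $w$ for which $[T\,|\,w]$ is a robust frame form a dense
$G_\delta$ subset of $\ell_2$.
\item $T$ has a $k$-lifting for every $1\le k\le\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
The range of an infinite frame doing phase retrieval has infinite
codimension, since a subspace of codimension $c$ has a nonzero vector
supported on any given $c+1$ coordinates.

(1) We claim that each $O_k$ is dense. The vectors $w\notin E$ with no zero
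entries are dense. Fix one, let $w^n=P_nw$, and suppose $w^n\notin O_k$ for
all large $n$, as shown by $(f_n,\lambda_n)$ and $(g_n,\mu_n)$. Outside
$[n]$ the vectors $Tf_n$ and $Tg_n$ are disjoint, so by robustness we may
assume $g_n=0$. Then $\mu_n\ne0$, and therefore $Tf_n+\lambda_nw$ vanishes
on $[n]$. A weak cluster point $(f,\lambda)$ of $(f_n,\lambda_n)$ is nonzero
and satisfies $Tf+\lambda w=0$. This is impossible, which proves the claim.

By Baire's theorem, $[T\,|\,w]$ does phase retrieval for a dense $G_\delta$
set of $w$. For finite $D$, the operator $T_{D^c}$ is injective with closed
range, so it is also a robust frame. Apply what we have proved to each
$T_{D^c}$ and intersect over the countably many $D$.

(2) It suffices to treat $k=\infty$. We choose orthonormal
$w_1,w_2,\ldots\in E^\perp$ so that each $T^j=[T\,|\,w_1\cdots w_j]$ is
robust. Part (1) gives $w_1$. Given $T^j$, Lemma \ref{open} gives $m_j$ and
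$\eta_j>0$ such that a family in $\ell_2\oplus\ell_2$ is
$(P_j\oplus P_j,j)$-separating whenever its first $m_j$ vectors are within
$\eta_j$ of those of $T^j$. We take $m_j$ increasing and $\eta_j$
decreasing.

Some unit vector in $(\ran T^j)^\perp$ vanishes on $[m_j]$. Approximate it
by a vector given by (1) for $T^j$, project onto $(\ran T^j)^\perp$, and
normalize. This gives $w_{j+1}$ with $\|P_{m_j}w_{j+1}\|<2^{-j}\eta_j$. The
matrix $[T\,|\,w_1\,w_2\cdots]$ is a frame and is
$(P_j\oplus P_j,j)$-separating for every $j$.
\end{proof}

\section{Two Finite Dimensional Tools}

\subsection{Gates}

We will add rows $[L\,|\,G]$ to a matrix, where $L$ acts on the old
variables and $G$ acts on new ones. These rows must stop two vectors in a
prescribed subspace $V$ from having disjoint images. But when $f-g$ is away
from $V$, they must allow $f$ and $g$ to share out any given data, as in
Lemma \ref{bad}(1).

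The rows come in pairs which form woven bases in the sense of \cite{BCGLL}.
We average many two-valued choices to imitate a continuous parameter, an
idea familiar from Lyapunov's convexity theorem.

\begin{lemma}\label{basic}
Let $V$ be a subspace of $\RR^q$, let $a\in\RR^q$ be a unit vector, and let
$0<\epsilon<1$. There are an integer $p$, a $2p\times q$ matrix $L$ with
$\|L\|\le\epsilon$, and a $2p\times p$ matrix $G$ with $\|G\|\le8$ and rows
of norm at least $1/2$, such that:
\begin{enumerate}
\item If $f,g\in V$, $|\langle f,a\rangle|,|\langle g,a\rangle|\ge\epsilon/2$
and $\|\xi\|,\|\xi'\|\le1$, then $Lf+G\xi$ and $Lg+G\xi'$ are not disjoint.
\item If $\|f\|,\|g\|\le1/\epsilon$, $\dist(f-g,V)\ge\epsilon$ and
$\|u\|\le1$, then there are $S\subset[2p]$ and $\xi,\xi'$ of norm at most
$12(\|u\|+\epsilon)$ with
\begin{equation}\label{share}
\begin{gathered}
G_S\text{ and }G_{S^c}\text{ invertible},\\
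(Lf+G\xi)_S=u_S,\qquad (Lg+G\xi')_{S^c}=u_{S^c}.
\end{gathered}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Put
\[ \tau=\frac{\epsilon^2}{5},\quad \omega=\frac{\tau\epsilon}{8\sqrt q},\quad
\kappa=\frac{\omega}{10\sqrt q},\quad \mu=\frac{\kappa}{1+\sqrt q},\quad
c=\frac{\tau\epsilon}{4},\]
and choose an even integer $M$ with
\begin{equation}\label{M}
\frac{2}{\kappa\sqrt M}+\frac{4}{\kappa^2M}\le\epsilon,\qquad
\frac{2}{\sqrt M}+\frac{28}{M}\le c\epsilon.
\end{equation}
With $Q$ the projection onto $V^\perp$, let
\[ \alpha(f)=\tau\langle f,a\rangle,\qquad
\beta_j(f)=\tau(Qf)_j+\mu\alpha(f)\quad(j\in[q]).\]
For $x\in\RR^n$ write $\bar x=n^{-1/2}\sum_ix_i$, so that $|\bar x|\le\|x\|$.
The new variables are
$\xi=(x,y,z,s)\in\RR^q\oplus\RR^M\oplus\RR^M\oplus\RR$. The entries of
$Lf+G\xi$ are the following linear forms, which come in pairs indexed by
$t\in\{0,1\}$:
\begin{align*}
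\text{(A)}\quad& x_j-t\beta_j(f), &&j\in[q],\\
\text{(B)}\quad& y_i-M^{-1/2}\big(\bar x+\mu\alpha(f)+t(1-\kappa)\bar y\big),
&&i\in[M],\\
\text{(C)}\quad& z_i-M^{-1/2}(2t-1)\big(\bar y+\alpha(f)\big), &&i\in[M],\\
\text{(D)}\quad& (1-t)s+t\big(cs+\bar z+3\alpha(f)\big).
\end{align*}
We have $\|L\|^2\le(4+2+2+9)\tau^2\le\epsilon^2$. For fixed $t$, the rows of
$G$ form a diagonal contraction plus at most four rank one contractions, so
$\|G\|\le5\sqrt2<8$. Each row of $G$ has norm at least $1-1/M$.

Choose one form from each pair, with $t=1$ in exactly $r$ of the pairs (B).
The chosen rows of $G$ form a block triangular matrix. Its diagonal blocks
have determinants $1$, $\lambda_r$, $1$, and $1$ or $c$, where
\[ \lambda_r=1-(1-\kappa)r/M\in[\kappa,1].\]
So this matrix is invertible. If the chosen forms (B) take the values
$u^B\in\RR^M$, then summing them gives
\begin{equation}\label{amp}
\lambda_r\bar y=\bar x+\mu\alpha(f)+\overline{u^B}.
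\end{equation}
Below we write $\xi'=(x',y',z',s')$.

(1) Suppose every form vanishes at $(f,\xi)$ or at $(g,\xi')$. If the two
forms of a pair differ at one of these points, then one of the two is
nonzero there, and so it vanishes at the other point. We use this repeatedly.

As $f,g\in V$, the forms of each pair (A) differ at both points. Hence
$x_j\in\{0,\mu\alpha(f)\}$ for all $j$, and
\[ \big(\bar x+\mu\alpha(f)\big)/\alpha(f)\in[\mu,\kappa].\]
The same holds for $g$. If $\bar y'\ne0$, then a form from each pair (B)
vanishes at $(f,\xi)$, and \eqref{amp} gives $\bar y/\alpha(f)\in(0,1]$. In
the same way, $\bar y\ne0$ implies $\bar y'/\alpha(g)\in(0,1]$. So either
$\bar y=\bar y'=0$, or both ratios lie in $(0,1]$.

In both cases the forms of each pair (C) differ at both points. Thus
$|\bar z|\le2|\alpha(f)|$ and $|\bar z'|\le2|\alpha(g)|$. Now the form (D)
with $t=1$ has modulus at least $\tau\epsilon/2-c>0$ at both points, a
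contradiction.

(2) Let $\rho=\|u\|+\epsilon\le2$. Note that $|\alpha(f)|\le\epsilon/5$ and
$\|(\beta_j(f))_j\|\le2\epsilon/5$, and likewise for $g$. We give one form
of each pair to $f$ and the other to $g$, and solve one group at a time.

\emph{Group} (A). Some $j$ has $|(Q(f-g))_j|\ge\epsilon/\sqrt q$, and then
$|\beta_j(f-g)|\ge8\omega-\mu\ge4\omega$. Let $u_{j,0},u_{j,1}$ be the
entries of $u$ at this pair. The two possible values of $x_j$ differ by
$\beta_j(f)+u_{j,1}-u_{j,0}$, and those of $x_j'$ differ by
$\beta_j(g)+u_{j,1}-u_{j,0}$. One of these differences has modulus at least
$2\omega$, and by symmetry we assume it is the first.

Let $U_r$ be the value of $\overline{u^B}$ when $f$ takes $t=1$ in just the
first $r$ pairs (B). Then $|U_r|\le\|u\|$ and $|U_{r+1}-U_r|\le2/\sqrt M$.
Assign the other pairs (A) arbitrarily, and assign the $j$th so that
\[ |\bar x+\mu\alpha(f)+U_M|\ge\omega/\sqrt q=10\kappa.\]
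We have $\|x\|,\|x'\|\le\rho$.

\emph{Group} (B). Let $f$ take $t=1$ in just the first $r$ pairs. The right
side of \eqref{amp} has modulus at most $2\rho$. So $|\bar y|\le4\rho$ for
$r=M/2$, while $|\bar y|\ge10\ge5\rho$ for $r=M$. By \eqref{M}, consecutive
values of $\bar y$ differ by at most $\epsilon$. Fix $r\ge M/2$ with
$5\rho\le|\bar y|\le6\rho$. Since $\lambda_{M-r}\ge1/2$, we also get
$|\bar y'|\le4\rho$. The equations (B) now give $\|y\|,\|y'\|\le8\rho$.

\emph{Group} (C). Let $f$ take $t=1$ in just the first $l$ pairs. Then
\[ \bar z=(2l/M-1)\big(\bar y+\alpha(f)\big)+U'_l,\]
where $U_l'$ obeys the same bounds as $U_r$, and
$4\rho\le|\bar y+\alpha(f)|\le7\rho$. The values of $\bar z$ at $l=0$ and
$l=M$ lie on opposite sides of $[-\rho,\rho]$. By \eqref{M}, consecutive
values differ by at most $c\epsilon$. Let $u^D_0,u^D_1$ be the entries of
$u$ at the pair (D). Since $|u_1^D-3\alpha(f)|\le\rho$, we can fix $l$ with
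$|\bar z+3\alpha(f)-u_1^D|\le c\epsilon$. Again $\|z\|,\|z'\|\le8\rho$.

\emph{Group} (D). Give $t=1$ to $f$. Then $|s|\le\epsilon$ and $s'=u_0^D$.

Altogether $\|\xi\|,\|\xi'\|\le\sqrt{130}\,\rho\le12\rho$.
\end{proof}

For the rest of the paper fix $N\ge1$, put $n=N+3$, and fix a full spark
$2n\times n$ matrix $B$ with unit rows $b_1,\dots,b_{2n}$. Let $C_0\ge1$
bound the norms of the inverses of its $n\times n$ submatrices, and put
\[ C=\max\{13C_0,\ 8+\|B\|\}.\]

\begin{proposition}\label{gate}
Let $\mathcal V$ be a nonempty finite family of subspaces of $\RR^q$ and let
$0<\epsilon<1$. There are an integer $p$, a $2p\times q$ matrix $L$ and a
$2p\times p$ matrix $G$ such that:
\begin{enumerate}
\item $\|L\|\le\epsilon$, $\|G\|\le C$, the rows of $G$ have norm at least
$1/2$, and $\|G_{D^c}\xi\|\ge\|\xi\|/C$ whenever $|D|\le N+1$.
\item If $f,g$ lie in the same member of $\mathcal V$,
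$\|f\|,\|g\|\ge\epsilon$ and $\|\xi\|,\|\xi'\|\le1$, then the supports of
$Lf+G\xi$ and $Lg+G\xi'$ have at least $N+2$ common points.
\item If $\|f\|,\|g\|\le1/\epsilon$, $\dist(f-g,V)\ge\epsilon$ for all
$V\in\mathcal V$, and $\|u\|\le1$, then \eqref{share} holds for some $S$
and some $\xi,\xi'$ of norm at most $C\|u\|+\epsilon$.
\end{enumerate}
\end{proposition}

\begin{proof}
First we modify the system of Lemma \ref{basic}. Replace each scalar
variable $\xi_\nu$ by $\langle\eta_\nu,b_{2n}\rangle$ with
$\eta_\nu\in\RR^n$, and add the forms $\langle\eta_\nu,b_i\rangle$ for
$i\le2n-2$. There are still twice as many forms as variables, and
Lemma \ref{basic}(1) still holds. After $N+1$ erasures, at least $n$ added
forms remain for each $\nu$. So the new $G$ satisfies the bounds in (1). In
Lemma \ref{basic}(2), give $n-1$ of the added forms for each $\nu$ to $f$
and the others to $g$. Either set, together with $b_{2n}$, is a basis of
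$\RR^n$. So \eqref{share} holds with the bound $13C_0(\|u\|+\epsilon)$.

Let $\mathcal A$ be a finite $\frac15$-net in the unit sphere of $\RR^q$.
For unit vectors $f,g$, the normalization of one of $f\pm g$ has inner
products of modulus at least $1/\sqrt2$ with both. So some $a\in\mathcal A$
has $|\langle f,a\rangle|,|\langle g,a\rangle|\ge1/2$.

Let $J=(N+2)|\mathcal V||\mathcal A|$ and $\epsilon'=\epsilon/(C\sqrt J)$.
For each $V\in\mathcal V$ and $a\in\mathcal A$, take $N+2$ copies of the
modified system for $V,a,\epsilon'$. Stack the $J$ matrices $L$ and take the
direct sum of the $J$ matrices $G$. Then (1) and (2) hold. In (3) we solve
each system separately, and the total norm is at most
$C(\|u\|+\sqrt J\epsilon')=C\|u\|+\epsilon$.
\end{proof}

\subsection{Full Spark}

The next lemma lets us verify the distance hypothesis of
Proposition \ref{gate}(3). We identify $f\in\RR^d$ with $(f,0)\in\RR^{d+j}$.

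\begin{lemma}\label{escape}
Let $T$ be a $(2d-2)\times d$ matrix and let $Z=[T\,|\,W]$ have $j\ge0$
more columns. Assume both are full spark. Let $I,J,D$ partition $[2d-2]$,
with $d\ge2j+2|D|+2$. Assume $\ker Z_I$ and $\ker Z_J$ are both nonzero, and
let $V$ be their sum. If $w\notin\ran Z+\RR^D$ and $|S|=d-1$, then the
affine space
\[ \{f-g: T_Sf=w_S,\ T_{S^c}g=w_{S^c}\}\]
is not contained in $V$.
\end{lemma}

\begin{proof}
Suppose it is. It is nonempty, so $V$ contains $\ker T_S$ and
$\ker T_{S^c}$. Write $0\ne z\in\ker T_S$ as $z_1+z_2$ with $Z_Iz_1=0$ and
$Z_Jz_2=0$. Then $Zz_1$ vanishes on $I\cup(S\cap J)$ and $Zz_2$ vanishes on
$J\cup(S\cap I)$. The sizes of these two sets add up to at least
\[ 3d-3-2|D|>2(d+j-1).\]
By full spark, $z_1=0$ or $z_2=0$. Since $Tz$ vanishes only on $S$, it
follows that $S$ contains $I$ or $J$. The same holds for $S^c$.

Both $I$ and $J$ are nonempty, because each has at most $d+j-1$ elements.
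So we may assume $I\subset S$ and $J\subset S^c$. Take $f,g$ as in the
statement, and write $f-g=h_1-h_2$ with $Z_Ih_1=0$ and $Z_Jh_2=0$. Then
$h=f-h_1=g-h_2$ satisfies $Zh=w$ on $I\cup J$, a contradiction.
\end{proof}

\section{Lifting Results Which Break Down in Infinite Dimensions}

\subsection{Every Polish Space Occurs}

For a liftable finite frame, the proof in \cite{BCCHT} shows that every
column outside finitely many hyperplanes gives a lifting. In $\ell_2$,
Proposition \ref{polish} is the only restriction on the topology of
$\LL(T)$.

\begin{definition}
Given integers $m_1<m_2<\cdots$, a set $D\subset\NN$ is {\bf admissible} if
$D=D_0\cup F$, where $|F|\le N$ and $D_0$ consists of at most one point
from each interval $(m_k,m_{k+1}]$.
\end{definition}

The admissible sets form a compact subset of $\{0,1\}^\NN$.

\begin{theorem}\label{main}
Let $N\ge1$ and let $Y$ be a Polish space, possibly empty. There are a
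Parseval frame $T$ for $\ell_2$ and integers $m_1<m_2<\cdots$ such that:
\begin{enumerate}
\item $T_{D^c}$ is a frame doing phase retrieval for every admissible $D$;
\item $\LL(T)$ is homeomorphic to $Y$.
\end{enumerate}
\end{theorem}

\begin{proof}
It is enough to construct a frame, since both conclusions depend only on
$\ran T$ and we can replace $T$ by $T(T^*T)^{-1/2}$.

The frame is a limit of $(2d-2)\times d$ matrices. Along with it we build
columns $v(y)$, $y\in Y$. Gates force $T$ and each $[T\,|\,v(y)]$ to do
phase retrieval. Lemma \ref{escape} then shows that every other column
falls under Lemma \ref{bad}.

\smallskip
\noindent\emph{Step 1: Coding $Y$.}
By \cite[Theorem 4.14]{K}, we may assume $Y=\bigcap_iU_i$, where the $U_i$
are decreasing open subsets of $K=[0,1]^\NN$. Choose continuous
$h_i:K\to[0,1]$ which are positive exactly on $U_i$. Choose a continuous
$\theta:\RR\to[0,1]$ which equals $1$ on $[1,2]$ and vanishes off $[1/2,4]$.
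Enumerate the functions $\theta(2^lh_i)$, $i,l\ge1$, as
$\chi_1,\chi_2,\dots$. Then
\begin{equation}\label{chi}
\begin{aligned}
y\in Y&\ \Longrightarrow\ \chi_k(y)=1\text{ for infinitely many }k,\\
y\in K\setminus Y&\ \Longrightarrow\ \chi_k(y)=0\text{ for all large }k.
\end{aligned}
\end{equation}
From here on we use only that $K\subset[0,1]^\NN$ is nonempty and compact,
and that the continuous functions $\chi_k:K\to[0,1]$ satisfy \eqref{chi}.

\smallskip
\noindent\emph{Step 2: The induction.}
Stage $k$ starts with an $m_k\times d_k$ matrix $T_k$, where $m_k=2d_k-2$, a
continuous map $v_k:K\to\RR^{m_k}$, and a number $\delta_k>0$. Let $T_1$
consist of the first $2n-2$ rows of $B$, let $v_1$ be constantly $e_1$, and
let $\delta_1=1/(60C^2)$.

We will have $\delta_{k+1}\le\delta_k/2$, and
$\|T_k-\Delta_k\|\le2\sum_{l<k}\delta_l\le4\delta_1$ for a block diagonal
matrix $\Delta_k$. Its blocks are $T_1$, copies of $B$, and matrices $G$
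from Proposition \ref{gate}. An admissible set meets each block in at most
$N+1$ rows. Hence
\begin{equation}\label{bounds}
\|T_k\|\le2C,\qquad \|(T_k)_{D^c}h\|\ge\frac{\|h\|}{2C}
\quad\text{for admissible }D.
\end{equation}
Define
\[ \mathcal E_k=\bigcup_{y\in K}\big(\ran T_k+\RR v_k(y)\big)\ \cup
\bigcup_{D\subset[m_k]\text{ admissible}}\big(\ran T_k+\RR^D\big).\]
The stage has five parts.

\smallskip
(a) \emph{A grid.} Let $\psi(y)=(v_k(y),y_1,\dots,y_k)\in\RR^{m_k+k}$ and
$j=2^{m_k+k}$. Tile $\RR^{m_k+k}$ by a grid of closed cubes of diameter
$\delta_k/(2jCk)$. The vertex set of a cube which meets $\psi(K)$ is called
a \emph{cell}. Each cell has $j$ points, and the union $\Gamma$ of the cells
is finite.

Multilinear interpolation gives a continuous map $\phi:K\to\RR^\Gamma$. Here
$\phi(y)$ is a probability vector with barycenter $\psi(y)$, supported on
the vertices of a cube containing $\psi(y)$. For $\gamma\in\Gamma$, let
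$\gamma'$ consist of the first $m_k$ coordinates of $\gamma$. Then
$\sum_\gamma\phi_\gamma(y)\gamma'=v_k(y)$.

\smallskip
(b) \emph{Padding and perturbing.} Let $T^\circ$ be the direct sum of $T_k$
and $r$ copies of $B$, where
\[ r=d_k+|\Gamma|+2(j+N+k)+2.\]
Its size is $m\times d$, with $d=d_k+nr$ and $m=2d-2$. We will have
$m_{k+1}>m$, so the admissible subsets of $[m]$ are already determined. They
have at most $N+k$ points. Give each $\gamma\in\Gamma$ its own new copy of
$B$, and let $i(\gamma)$ be the index of the first row of that copy. Let
$W^\circ$ have the columns $\gamma'+\delta_ke_{i(\gamma)}$,
$\gamma\in\Gamma$.

A \emph{task} is a pair $(\sigma,D)$ in which either $\sigma$ is a cell and
$D=\emptyset$, or $\sigma=\emptyset$ and $D\subset[m]$ is admissible. We
claim that for each task,
\[ u\in\ran T^\circ+W^\circ\RR^\sigma+\RR^D,\quad \|u\|\le1
\quad\Longrightarrow\quad \dist(u_{[m_k]},\mathcal E_k)\le\frac1{2k}.\]
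If $\sigma=\emptyset$, the distance is zero. Otherwise write
$u=T^\circ h+W^\circ\nu$ with $\nu\in\RR^\sigma$. For $\eta\in\RR^n$ and
$t\in\RR$ we have $\|\eta\|\le C_0\|B\eta+te_1\|$, and hence
$|t|\le C\|B\eta+te_1\|$. Therefore $|\nu_\gamma|\le C\|u\|/\delta_k$. Take
$y$ with $\psi(y)$ in the cube of $\sigma$. Then
$\sum\nu_\gamma\gamma'$ is within $1/(2k)$ of $(\sum\nu_\gamma)v_k(y)$,
which proves the claim.

For each task, the columns of $T^\circ$, the columns of $W^\circ$ indexed by
$\sigma$, and the vectors $e_i$ with $i\in D$ are linearly independent. This
follows from the bound on $\nu$ and from \eqref{bounds}, which also holds
for $T^\circ$. So the unit ball of their span moves continuously under small
perturbations. We may thus choose $[T'\,|\,W]$ within $\delta_k$ of
$[T^\circ\,|\,W^\circ]$, with all minors nonzero, such that for every task
\begin{equation}\label{near}
u\in\ran T'+W\RR^\sigma+\RR^D,\quad \|u\|\le1
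\quad\Longrightarrow\quad \dist(u_{[m_k]},\mathcal E_k)<\frac1k.
\end{equation}
We also take the perturbation so small that, whenever $T^\circ_S$ has
independent rows and $f\in\RR^d$, there is an $f'$ with
\begin{equation}\label{correct}
T'_Sf'=T^\circ_Sf,\qquad \|f'\|\le(1+2^{-k})\|f\|.
\end{equation}

\smallskip
(c) \emph{The subspaces.} For each task, let $Z$ be the restriction of
$[T'\,|\,W]$ to $\RR^d\oplus\RR^\sigma$. For each partition $I,J$ of
$[m]\setminus D$ with $\ker Z_I$ and $\ker Z_J$ both nonzero, form
$\ker Z_I+\ker Z_J$. Let $\mathcal V$ be the resulting nonempty finite
family of subspaces of $\RR^d\oplus\RR^\Gamma$.

A \emph{splitting} of $w$ for a $(2d-2)\times d$ matrix $A$ is a triple
$(S,f,g)$ such that $A_S$ and $A_{S^c}$ each consist of $d-1$ independent
rows, $A_Sf=w_S$ and $A_{S^c}g=w_{S^c}$. Only the first $2d-2$ entries of
$w$ play a role. The \emph{size} of the splitting is $\max\{\|f\|,\|g\|\}$.
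Since $T'$ is full spark, we can choose $\Lambda_k\ge\Lambda_{k-1}$, with
$\Lambda_0=1$, so that every $w$ of norm at most $1$ has a splitting for
$T'$ of size at most $\Lambda_k/3-C-2$.

Consider all $(w,S,f,g)$ such that $w\in\RR^m$ satisfies
\begin{equation}\label{far}
\|w\|\le1,\qquad \dist(w_{[m_k]},\mathcal E_k)\ge1/k,
\end{equation}
and $(S,f,g)$ is a splitting of $w$ for $T'$ of size at most $\Lambda_k$.
These form a compact set, on which the function
\begin{equation}\label{margin}
\max_{z,z'}\ \min_{V\in\mathcal V}\ \dist\big((f+z)-(g+z'),V\big)
\end{equation}
is continuous. The maximum is over $z\in\ker T'_S$ and $z'\in\ker T'_{S^c}$
of norm at most $2^{-k}$. The function is positive by \eqref{near} and
Lemma \ref{escape}, because finitely many proper affine subspaces cannot
cover a nonempty open subset of an affine space. Choose a positive lower
bound $\epsilon_k$ for it with
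\[ \epsilon_k\le\min\{\delta_k,\ 1/\Lambda_k,\ 1/(k\sqrt{|\Gamma|})\}.\]

\smallskip
(d) \emph{The gate.} Apply Proposition \ref{gate} to $\mathcal V$ and
$\epsilon_k$. Write $L=[L_1\,|\,L_2]$ according to $\RR^d\oplus\RR^\Gamma$,
and set
\[ T_{k+1}=\begin{pmatrix}T'&0\\L_1&G\end{pmatrix},\qquad
v_{k+1}=(1-\chi_k)v_k+\chi_k\begin{pmatrix}W\\L_2\end{pmatrix}\phi.\]
Let $\Delta_{k+1}=\Delta_k\oplus B\oplus\dots\oplus B\oplus G$. Then
$m_{k+1}=2d_{k+1}-2$ and, after padding with zeros,
\begin{equation}\label{increments}
\begin{gathered}
\|(T_{k+1}-\Delta_{k+1})-(T_k-\Delta_k)\|\le2\delta_k,\\
\|v_{k+1}(y)-v_k(y)\|\le3\delta_k.
\end{gathered}
\end{equation}
We claim the following.
\begin{enumerate}
\item[(P1)] $(T_{k+1})_{D^c}$ is $(P_k,k)$-separating for every
admissible $D$.
\item[(P2)] If $\chi_k(y)=1$, then $[T_{k+1}\,|\,v_{k+1}(y)]$ is
$(P_k\oplus1,k)$-separating.
\item[(P3)] If $\chi_k(y)=1$ and $\max_{l\le k}|y_l-y'_l|\ge1/k$, then
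$v_{k+1}(y)\ne T_{k+1}h+\lambda v_{k+1}(y')$ whenever
$\|h\|,|\lambda|\le k$.
\end{enumerate}

Suppose $(f,\xi)$ and $(g,\xi')$ violate (P1), where $f,g\in\RR^d$. Since
$k\le d$, we have $\|f\|,\|g\|\ge1/k$. Also $T'f$ and $T'g$ are disjoint off
$D$, so $f$ and $g$ lie in one member of $\mathcal V$. This contradicts
Proposition \ref{gate}(2), as $D$ contains at most $N+1$ rows of $G$.

Suppose $(f,\xi,\lambda)$ and $(g,\xi',\lambda')$ violate (P2). The vectors
$\hat f=(f,\lambda\phi(y))$ and $\hat g=(g,\lambda'\phi(y))$ have norm at
least $1/(k\sqrt{|\Gamma|})$. Their images under $[T'\,|\,W]$ are disjoint,
and $\phi(y)$ is supported in a cell. So they lie in one member of
$\mathcal V$. But $L\hat f+G\xi$ and $L\hat g+G\xi'$ are disjoint, again
contradicting Proposition \ref{gate}(2).

For (P3), look at the $2nr$ rows indexed by $(m_k,m]$. There $v_k$ vanishes.
These rows of $[T'\,|\,W]$ form an injective matrix, since
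$d+|\Gamma|\le2nr$. So equality in (P3) would give
$\phi(y)=\lambda\chi_k(y')\phi(y')$. This is impossible, because the cubes
have diameter less than $1/(2k)$, and so $\phi(y)$ and $\phi(y')$ are
disjoint.

\smallskip
(e) \emph{The tolerance.} The parameters in (P1)--(P3) range over compact
sets. By this and Lemma \ref{open}, we can choose
$0<\delta_{k+1}\le\delta_k/2$ so that (P1)--(P3) remain true whenever each
row of $T_{k+1}$ is moved in $\ell_2$, and each $v_{k+1}(y)$ is moved in
$\RR^{m_{k+1}}$, by at most $6\delta_{k+1}$. This ends stage $k$.

\smallskip
\noindent\emph{Step 3: The limit.}
Let $\Delta$ be the direct sum of all the blocks, and put
\[ T=\Delta+\lim_k(T_k-\Delta_k),\qquad v=\lim_kv_k,\qquad E=\ran T.\]
By \eqref{increments}, the first limit exists in norm and the second is
uniform on $K$. We have $\|T-\Delta\|\le4\delta_1$, so $T$ satisfies
\eqref{bounds}. The first $m_{k+1}$ rows of $T$ are within $4\delta_{k+1}$
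of those of $T_{k+1}$, and $\|v(y)-v_{k+1}(y)\|\le6\delta_{k+1}$. So
(P1)--(P3) hold for $T$ and $v$, for every $k$. By Lemma \ref{open} and
\eqref{chi}, conclusion (1) holds, and for each $y\in Y$,
\begin{equation}\label{good}
\begin{gathered}
[T\,|\,v(y)]\text{ does phase retrieval},\\
v(y)\notin E+\RR v(y')\quad\text{for all }y'\in K\setminus\{y\}.
\end{gathered}
\end{equation}

We need two more facts. The set $\{1\}$ is admissible, so \eqref{bounds}
gives $\|h\|,|\lambda|\le5C^2\|T_kh+\lambda e_1\|$. Since
$\|v_k(y)-e_1\|\le1/(10C^2)$, it follows that
\begin{equation}\label{lower}
\|h\|,|\lambda|\le10C^2\|T_kh+\lambda v_k(y)\|\qquad(y\in K).
\end{equation}
The same holds for $T$ and $v$. In particular $v(y)\notin E$ for all
$y\in K$.

Next, $\ker T_D\ne\{0\}$ for every admissible $D=D_0\cup F$. Indeed, the
rows of $\Delta_{D_0}$ come from different blocks and have norm at least
$1/2$. So $\Delta_{D_0}$ has a right inverse $\Theta$ with
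$\|\Theta\|\le2$ whose range has infinite codimension. As
$\|T-\Delta\|<1/2$, the operator $T_{D_0}\Theta$ is invertible. Thus
$\ker T_{D_0}$ is a complement of $\ran\Theta$ and is infinite dimensional.
The set $F$ adds only finitely many conditions.

\smallskip
\noindent\emph{Step 4: There are no other liftings.}
Let $\|w\|=1$ and suppose $[T\,|\,w]$ does phase retrieval. We show that
$w\in E+\RR v(y)$ for some $y\in K$.

Suppose first that \eqref{far} holds for all $k\ge k_0$. At stage $k_0$,
take a splitting of $w$ for $T'$ of size $s_0\le\Lambda_{k_0}/3-C-2$. For
$k=k_0,k_0+1,\dots$ perform the following operations.
\begin{enumerate}
\item[(i)] By \eqref{margin}, move $f$ and $g$ by at most $2^{-k}$, keeping
a splitting, so that $\dist(f-g,V)\ge\epsilon_k$ for all $V\in\mathcal V$.
\item[(ii)] Extend to a splitting for $T_{k+1}$ by
Proposition \ref{gate}(3), with $u$ the part of $w$ on the rows of $G$.
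\item[(iii)] Extend to a splitting for the matrix $T^\circ$ of stage $k+1$,
giving $n$ rows of each new copy of $B$ to $f$ and the others to $g$.
\item[(iv)] By \eqref{correct}, pass to a splitting for the matrix $T'$ of
stage $k+1$.
\end{enumerate}

Operations (i) and (ii) need the size to be at most $\Lambda_k$, and we
check this inductively. Operations (ii) and (iii) append new coordinates of
norm at most $C\|w_I\|$, apart from an excess $\epsilon_k\le2^{-k}$ in (ii).
The sets $I$ of rows used here are pairwise disjoint. So at every moment the
size is at most
\[ \Pi\cdot\Big(\big(s_0^2+C^2\textstyle\sum_I\|w_I\|^2\big)^{1/2}
+\Sigma\Big)\le3(s_0+C+2)\le\Lambda_{k_0}\le\Lambda_k.\]
Here $\Pi\le\prod_l(1+2^{-l})<3$ collects the factors from (iv), and
$\Sigma\le2$ collects the moves in (i) and the excesses in (ii).

The process therefore continues forever, and no row is ever reassigned. The
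rows of $T_k$ converge in norm to those of $T$. So weak cluster points $f,g$
of the two bounded sequences satisfy $w_i\in\{(Tf)_i,(Tg)_i\}$ for all $i$.
This contradicts Lemma \ref{bad}(1).

Hence $\dist(w_{[m_k]},\mathcal E_k)<1/k$ for infinitely many $k$. Suppose
that for infinitely many $k$ there are $h_k$ and admissible $D_k$ with
\[ \|(w-T_kh_k)_{[m_k]\setminus D_k}\|<1/k.\]
By \eqref{bounds}, the $h_k$ are bounded. Along a subsequence, $h_k\to h$
weakly and $D_k$ converges pointwise to an admissible set $D$. Then $w=Th$
off $D$, contradicting Lemma \ref{bad}(2).

So for infinitely many $k$ there are $h_k$, $\lambda_k$ and $y^k\in K$ with
\[ \|w_{[m_k]}-T_kh_k-\lambda_kv_k(y^k)\|<1/k.\]
By \eqref{lower}, we can pass to a subsequence with $h_k\to h$ weakly,
$\lambda_k\to\lambda$ and $y^k\to y$. Then $w=Th+\lambda v(y)$, as required.

\smallskip
\noindent\emph{Step 5: The homeomorphism.}
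Let $\Phi(y)$ be the line in $\ell_2/E$ generated by $v(y)$. The map $\Phi$
is continuous on $K$, and $\LL(T)\subset\Phi(K)$ by Step 4. If $y\notin Y$,
then $v(y)$ has finite support by \eqref{chi}, so $\Phi(y)\notin\LL(T)$ by
Lemma \ref{bad}(2). Together with \eqref{good}, this shows that
$\Phi^{-1}(\LL(T))=Y$ and that $\Phi$ maps $Y$ bijectively onto $\LL(T)$.
For closed $A\subset K$, the set $\Phi(A\cap Y)=\Phi(A)\cap\LL(T)$ is closed
in $\LL(T)$. So this bijection is a homeomorphism.
\end{proof}

For example, for each $r=0,1,2,\dots$ there is a frame whose space of
liftings has exactly $r$ points.

\subsection{The Overcomplete Complement Property}

For finite frames, \cite{BCCHT} measures how far a frame can be lifted by
its \emph{lifting number}. This counts the spare vectors in the spanning
part of the worst partition. In $\ell_2$, infinitely many spare vectors may
not give even one lifting.

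\begin{corollary}\label{nolift}
For every $N$ there is a Parseval frame for $\ell_2$ such that:
\begin{enumerate}
\item it does phase retrieval after any $N$ vectors are erased;
\item in every partition into two parts, one part still spans after a
suitable infinite set of its vectors is removed;
\item it has no $k$-lifting for any $1\le k\le\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $Y=\emptyset$ in Theorem \ref{main}. Then (1) holds. So does (3),
because any one added column of a $k$-lifting gives a $1$-lifting. Given
$S\subset\NN$, choose an admissible $D$ which has infinite intersection with
each infinite member of $\{S,S^c\}$. By the complement property, the vectors
indexed by $S\setminus D$ or those indexed by $S^c\setminus D$ span. That
part is infinite, so it has lost infinitely many vectors.
\end{proof}

In particular, the hypothesis of Theorem \ref{robust} cannot be weakened to
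any fixed number of erasures.

One might still hope for a better condition on partitions. To rule this out,
recall that a subset of a Polish space is {\bf analytic} if it is the
projection of a Borel set. It is {\bf complete analytic} if, in addition,
every analytic subset of $\{0,1\}^\NN$ is a continuous preimage of it. The
complement of a complete analytic set is not analytic. The trees on $\NN$
which have an infinite branch form a complete analytic set
\cite[Theorem 27.1]{K}.

\begin{corollary}\label{analytic}
The frames which have a $1$-lifting form a complete analytic subset of
$(\ell_2)^\NN$. Consequently, there is no Borel set
$\mathcal B\subset(\ell_2)^\NN\times\{0,1\}^\NN$ such that, for all frames
$T$ doing phase retrieval,
\[ T\text{ has a $1$-lifting}\iff (T,S)\in\mathcal B
\text{ for every }S\subset\NN.\]
\end{corollary}

\begin{proof}
The frames form a Borel set, since the frame inequalities can be tested on a
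countable dense set. By Lemma \ref{open}, the pairs $(T,w)$ for which
$[T\,|\,w]$ does phase retrieval form a $G_\delta$ set. So the liftable
frames form an analytic set.

Let $K=\{0,1\}^\NN$, and list the finite sequences of positive integers as
$s_1,s_2,\dots$. For $s=(a_1,\dots,a_l)$, let $K_s$ be the clopen set of
points which begin with the word $0^{a_1}1\cdots0^{a_l}1$. Given a tree
$\mathcal T$, let $\chi_k$ be the indicator of $K_{s_k}$ if
$s_k\in\mathcal T$, and zero otherwise. Then \eqref{chi} holds for the set
$Y$ of points at which infinitely many $\chi_k$ equal $1$. The sets $K_s$
and $K_{s'}$ meet only when one of $s,s'$ extends the other. So $Y$ is
nonempty exactly when $\mathcal T$ has an infinite branch.

Now carry out Steps 2--5 above. Stage $k$ involves only
$\chi_1,\dots,\chi_k$, so we fix its choices once for each of the finitely
many possibilities for these functions. If two trees agree on
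$s_1,\dots,s_k$, then the first $m_{k+1}\ge k$ vectors of their frames
differ by at most $8\delta_{k+1}\le2^{-k}$. Thus the frame depends
continuously on $\mathcal T$. It has a $1$-lifting exactly when
$\mathcal T$ has an infinite branch. This proves the first statement.

The frames doing phase retrieval form a Borel set which contains all the
liftable frames. If $\mathcal B$ existed, the complement of the set of
liftable frames would therefore be analytic, which is impossible.
\end{proof}

\section{Lifting Questions Which Remain Open}

Theorem \ref{robust} obtains finite and infinite liftings from the same
hypothesis. We do not know whether they always occur together.

\begin{problem}
If a frame for $\ell_2$ has a $k$-lifting for every finite $k$, must it have
an $\infty$-lifting?
\end{problem}

Our proofs describe the failure of phase retrieval by disjoint supports,
which is special to real scalars.

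\begin{problem}
Is every Polish space the space of liftings of a frame doing phase retrieval
in complex $\ell_2$?
\end{problem}

\end{document}
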